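# A Short Proof of the Optimal Markovian Coupling Theorem for Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Lim proved that two Lévy processes with finite second moments have an optimal Markovian coupling for the quadratic cost. This coupling can be chosen to be a Lévy process, it minimizes the expected cost at every time, and the associated dual problem has no gap. We give a short proof of these results in their full generality. The two generators define a positive linear functional on sums $\varphi(x)+\psi(y)$, and the Hahn–Banach theorem extends it so that the cost function receives the dual value. The Riesz measure of the extension is an optimal jump measure, and the remainder gives an optimal diffusion matrix. Existence, strong duality and additivity all follow from this one step.

**Keywords:** Markovian couplings, Lévy processes, strong duality, Hahn–Banach theorem.

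## 1. Introduction

A *coupling* of two stochastic processes is a realization of both on one probability space. The law of each process is prescribed, but the dependence between them can be chosen. Given a cost function $c$, one would like to choose it so that $\mathbb E[c(X_t,Y_t)]$ is small.

At a single time $t$ this is an optimal transport problem. Its solutions at different times need not fit together into a Markov process. Chen [2] therefore proposed an infinitesimal criterion: among the generators $\mathcal J$ of *Markovian couplings*, find one that minimizes $(\mathcal Jc)(x,y)$ at all points simultaneously.

Kang and Lim [11] solved this problem for Lévy processes with finite second moments and the cost $c(x,y)=\frac12|x-y|^2$. They also showed that the solution is optimal at every positive time, and that the minimum equals the value of a *dual problem* over pairs of test functions. Lim and Ooi [12] later simplified the proofs of existence and of duality.

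The purpose of this paper is to obtain existence and duality together from one elementary argument. We start from the dual value and construct a coupling whose cost equals it. Such a coupling is automatically optimal.

Section 2 fixes the setting and states the results, Theorems 2.3–2.5. It ends with a comparison of the proofs and a plan of the paper.

### List of symbols

| Symbol | Meaning |
|---|---|
| $z=(x,y)$ | A point of $\mathbb R^d\times\mathbb R^d$ |
| $c$ | The cost $\frac12\lvert x-y\rvert^2$ |
| $\varphi\oplus\psi$ | The function $\varphi(x)+\psi(y)$ |
| $(\kappa,\alpha,\mu)$, $(\zeta,\beta,\nu)$ | Triplets of the generators $\mathcal A$, $\mathcal B$ |
| $m$ | The difference $\kappa-\zeta$ of the mean vectors |
| $\Gamma(\mathcal A,\mathcal B)$, $\Gamma^\Lambda(\mu,\nu)$ | Couplings of generators, couplings of Lévy measures |
| $\theta,\ \omega^\pm,\ \omega^*,\ \omega'$ | Transport derivatives |
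| $\Theta,\ \Omega$ | The primal value (2.6) and the dual value (3.4) |

## 2. Framework and Main Results

The definitions are those of [11], specialized to Euclidean space and the quadratic cost.

### 2.1. Semigroups and generators

Markov semigroups $\{T_t\}$ are given by transition kernels $\delta_xT_t$, and they act on unbounded functions by integration. The Feller semigroup with generator $\mathcal A$ is written $e^{t\mathcal A}$.

Equip $C(\mathbb R^n)$ with locally uniform convergence. The *continuity domain* $C(\mathcal A)$ consists of the functions $\varphi$ for which $t\mapsto e^{t\mathcal A}\varphi$ is a continuous path in $C(\mathbb R^n)$. The *extended domain* $\bar D(\mathcal A)$ consists of those $\varphi\in C(\mathcal A)$ for which this path has, at each $t\ge0$, a right derivative belonging to $C(\mathcal A)$. The derivative at $t=0$ is denoted by $\mathcal A\varphi$. The vector space $\bar D(\mathcal A)$ contains the usual domain of $\mathcal A$.

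We write $C_2^2(\mathbb R^n)$ for the $C^2$ functions satisfying $|\varphi(x)|\le C(1+|x|^2)$ for some $C$.

### 2.2. Lévy generators and triplets

A *triplet* $(\kappa,\alpha,\mu)$ on $\mathbb R^n$ consists of a vector $\kappa$, a symmetric matrix $\alpha\ge0$, and a Borel measure $\mu$ with $\mu(\{0\})=0$ and $\int|u|^2d\mu<\infty$. For $\varphi\in C_2^2(\mathbb R^n)$ put

$$
\mathcal A\varphi(x)=\kappa\cdot\nabla\varphi(x)+\tfrac12\operatorname{tr}\big(\alpha D^2\varphi(x)\big)+\int\big[\varphi(x+u)-\varphi(x)-u\cdot\nabla\varphi(x)\big]\,d\mu(u).\tag{2.1}
$$

For fixed $x$ the integrand is bounded by a multiple of $|u|^2$. We write $\mathcal A=\Lambda_{\rm glob}(\kappa,\alpha,\mu)$. The three terms are the drift, diffusion and jump parts $\mathcal A^\nabla,\mathcal A^\Delta,\mathcal A^J$.

We use three textbook facts [16, Theorems 8.1 and 31.5, Corollaries 11.6 and 25.8, Example 25.12].

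- **(L1)** Triplets correspond to the laws of Lévy processes with $X_0=0$ and finite second moments, through
$$\mathbb E e^{i\xi\cdot X_t}=\exp\Big[t\Big(i\kappa\cdot\xi-\tfrac12\xi\cdot\alpha\xi+\int(e^{i\xi\cdot u}-1-i\xi\cdot u)\,d\mu(u)\Big)\Big].$$
- **(L2)** $X_t$ has mean $t\kappa$ and covariance $tQ_{\mathcal A}$, where $Q_{\mathcal A}=\alpha+\int uu^\top d\mu$.
- **(L3)** The formula $e^{t\mathcal A}\varphi(x)=\mathbb E\varphi(x+X_t)$ defines a Feller semigroup. The domain of its generator contains $C_c^\infty(\mathbb R^n)$, where the generator is given by (2.1).

If $\varphi$ is a polynomial of degree at most two, (L2) gives

$$
e^{t\mathcal A}\varphi(x)=\varphi(x+t\kappa)+\tfrac t2\operatorname{tr}(Q_{\mathcal A}D^2\varphi).\tag{2.2}
$$

Call a function *elementary* if it is the sum of such a polynomial and a function in $C_c^\infty$. By (L3) and (2.2), elementary functions lie in $\bar D(\mathcal A)\cap C_2^2$, and the two meanings of $\mathcal A\varphi$ agree on them.

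For the rest of the paper we fix two generators on $\mathbb R^d$ and write

$$
\mathcal A=\Lambda_{\rm glob}(\kappa,\alpha,\mu),\qquad \mathcal B=\Lambda_{\rm glob}(\zeta,\beta,\nu),\qquad m=\kappa-\zeta .
$$

### 2.3. Markovian couplings and transport derivatives

A Markov semigroup $\{T_t\}$ on $\mathbb R^{2d}$ is a *Markovian coupling semigroup* if $\delta_{(x,y)}T_t$ has marginals $\delta_xe^{t\mathcal A}$ and $\delta_ye^{t\mathcal B}$ for all $t,x,y$. Let $\Gamma(\mathcal A,\mathcal B)$ be the set of Feller generators whose semigroups have this property.

**Definition 2.1** (Optimal coupling). The *Markovian transport derivative* is
$$
\theta(z)=\theta(z;\mathcal A,\mathcal B)=\inf_{\mathcal J\in\Gamma(\mathcal A,\mathcal B)}\ \liminf_{t\searrow0}\frac{e^{t\mathcal J}c(z)-c(z)}t .
$$
A generator $\mathcal J_*\in\Gamma(\mathcal A,\mathcal B)$ is *2-optimal* if $c\in\bar D(\mathcal J_*)$ and $\mathcal J_*c=\theta$ on $\mathbb R^{2d}$.

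**Definition 2.2** (Pointwise and dual derivatives). Let $\rho_t(x,y)$ be the infimum of $\int c\,d\pi$ over the couplings $\pi$ of $\delta_xe^{t\mathcal A}$ and $\delta_ye^{t\mathcal B}$. The *pointwise transport derivatives* are
$$
\omega^-(z)=\liminf_{t\searrow0}\frac{\rho_t(z)-c(z)}t,\qquad \omega^+(z)=\limsup_{t\searrow0}\frac{\rho_t(z)-c(z)}t .
$$
The *dual transport derivatives* $\omega^*(x,y)$ and $\omega'(x,y)$ are both of the form
$$
\sup\big\{\mathcal A\varphi(x)+\mathcal B\psi(y):\ c-\varphi\oplus\psi\text{ has a global minimum at }(x,y)\big\}.
$$
For $\omega^*$ one takes $\varphi\in\bar D(\mathcal A)$ and $\psi\in\bar D(\mathcal B)$. For $\omega'$ one takes $\varphi,\psi\in C_2^2(\mathbb R^d)$ and uses (2.1).

### 2.4. Couplings of triplets

Let $\Gamma^\Lambda(\mu,\nu)$ be the set of Borel measures $\gamma$ on $\mathbb R^{2d}$ with $\gamma(\{0\})=0$ whose marginals agree with $\mu$ and $\nu$ on $\mathbb R^d\setminus\{0\}$. For such $\gamma$ and any Borel function with $|h(u)|\le C|u|^2$,

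$$
\int h(x)\,d\gamma=\int h\,d\mu,\qquad \int h(y)\,d\gamma=\int h\,d\nu .\tag{2.3}
$$

In particular $\int|z|^2d\gamma<\infty$. For a real $d\times d$ matrix $K$, let
$$\sigma_K=\begin{bmatrix}\alpha&K\\K^\top&\beta\end{bmatrix}.$$
We call $(K,\gamma)$ *admissible* if $\sigma_K\ge0$ and $\gamma\in\Gamma^\Lambda(\mu,\nu)$. In that case we set

$$
\mathcal J_{K,\gamma}=\Lambda_{\rm glob}\big((\kappa,\zeta),\sigma_K,\gamma\big),\qquad V(K,\gamma)=\tfrac12\operatorname{tr}(\alpha+\beta-2K)+\int c\,d\gamma .\tag{2.4}
$$

The *Bures–Wasserstein cost* and the *Lévy transport cost* are

$$
\mathcal W_{\mathcal S}(\alpha,\beta)^2=\inf_{K:\,\sigma_K\ge0}\tfrac12\operatorname{tr}(\alpha+\beta-2K),\qquad \mathcal C_2^\Lambda(\mu,\nu)=\inf_{\gamma\in\Gamma^\Lambda(\mu,\nu)}\int c\,d\gamma .\tag{2.5}
$$

The constraints on $K$ and on $\gamma$ are independent, so

$$
\Theta:=\inf_{(K,\gamma)\text{ admissible}}V(K,\gamma)=\mathcal W_{\mathcal S}(\alpha,\beta)^2+\mathcal C_2^\Lambda(\mu,\nu).\tag{2.6}
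$$

### 2.5. Earlier work on the problem

Optimal Markovian couplings of diffusions were studied by Chen and Li [3] and by Chen [2]. Zhang [18] proved existence for bounded jump generators. The first problem in (2.5) is the transport problem for Gaussian measures, solved for example by Givens and Shortt [8]. The second is a transport problem with a reservoir of mass at the origin, of the kind introduced by Figalli and Gigli [7]. Guillen, Mou and Święch [9] proved existence and duality for it in the setting of Lévy measures. Derivatives of transport costs along Markov flows, and their dual forms, appear in [1] and [13].

The three theorems below are due to Kang and Lim [11, Theorems 2.28, 2.31 and 2.32]. Their proof treats the diffusion and jump parts separately. For the jumps it develops a compactness theory for Lévy measures, proves cyclical monotonicity, extracts Kantorovich potentials and smooths them. It then patches the diffusion and jump potentials together by splitting the cost function.

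The simplest earlier proof known to us is that of Lim and Ooi [12]. They obtain an optimal Lévy coupling and strong duality from optimal transport between infinitely divisible laws and Lassonde's minimax principle. They then use a martingale criterion to extend optimality to all immersion couplings.

### 2.6. Main results

**Theorem 2.3** (Optimal Markovian coupling).

(i) For all $x,y\in\mathbb R^d$,
$$\theta(x,y)=\theta(0,0)+m\cdot(x-y),\qquad \theta(0,0)=\Theta .$$

(ii) Both infima in (2.5) are attained. For any minimizers $K_*$ and $\gamma_*$, the Lévy generator $\mathcal J_{K_*,\gamma_*}$ is a 2-optimal coupling of $\mathcal A$ and $\mathcal B$.

(iii) Let $\mathcal J_*$ be any 2-optimal coupling, Lévy or not. Let $\{T_t\}$ be any Markovian coupling semigroup, Feller or not. Then for all $t\ge0$ and $z\in\mathbb R^{2d}$,
$$
e^{t\mathcal J_*}c(z)=c(z)+t\,\theta(z)+\tfrac12t^2|m|^2\le T_tc(z).
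$$

**Theorem 2.4** (Strong duality). On $\mathbb R^{2d}$ we have $\omega'=\omega^*=\omega^-=\omega^+=\theta$.

**Theorem 2.5** (Additivity). For every $z\in\mathbb R^{2d}$,
$$\theta(z;\mathcal A,\mathcal B)=\sum_{\bullet\in\{\nabla,\Delta,J\}}\theta(z;\mathcal A^\bullet,\mathcal B^\bullet).$$

### 2.7. Discussion of the method, and organization

Besides (L1)–(L3) and basic integration theory, the proofs use two results.

- **Hahn–Banach theorem.** If $p$ is a real-valued sublinear functional on a real vector space and $F_0$ is a vector, there is a linear functional $L\le p$ with $L(F_0)=p(F_0)$. This is [14, Theorem 3.2] applied to $\lambda F_0\mapsto\lambda p(F_0)$.
- **Riesz representation theorem.** If $U\subset\mathbb R^n$ is open, every positive linear functional on $C_c(U)$ is integration against a Radon measure on $U$ [15, Theorem 2.14].

Combining these two theorems is a classical way to construct measures with given marginals and to prove Kantorovich duality [17, 6], [5, §11.8]. Splitting a positive functional into a jump measure and a matrix at the origin is the idea behind the representation theorems of Hunt [10] and Courrège [4]. Our contribution is to bring these devices to the coupling problem, in Proposition 3.2. The weak duality inequalities and the translation of test functions in Section 4.1 follow [11], and they are proved again here.

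The proof is shorter because the minimizer comes out of the duality argument itself. No separate existence proof is needed, no topology is put on a set of couplings, and there are no hypotheses of a minimax theorem to check. Diffusion and jumps are handled by one functional, so no potentials have to be constructed, smoothed or patched. No theorem of optimal transport is used. The passage to positive times is a variance identity, and the same computation covers immersion couplings. We do not revisit the metric on Lévy generators that [11] develops as an application.

Section 3 solves the minimization problem (2.6) and its dual. Section 4 deduces the three theorems.

## 3. Existence and Duality for Coupled Triplets

We first compute the cost of the coupling attached to an admissible pair. We then construct a pair whose cost is the dual value.

### 3.1. Lévy couplings and weak duality

**Lemma 3.1.** Let $(K,\gamma)$ be admissible and $\mathcal J=\mathcal J_{K,\gamma}$. Then $\mathcal J\in\Gamma(\mathcal A,\mathcal B)$, $c\in\bar D(\mathcal J)$, and

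$$
\omega'(x,y)\le\mathcal Jc(x,y)=V(K,\gamma)+m\cdot(x-y).\tag{3.1}
$$

*Proof.* Evaluate the characteristic function (L1) of the process generated by $\mathcal J$ at $(\xi,0)$ and at $(0,\xi)$. By (2.3) we obtain those of $\mathcal A$ and $\mathcal B$. Hence $\mathcal J\in\Gamma(\mathcal A,\mathcal B)$. The function $c$ is elementary, so $c\in\bar D(\mathcal J)$, and (2.1) gives the equality in (3.1).

Let $\varphi,\psi\in C_2^2(\mathbb R^d)$, and suppose that $F=c-\varphi\oplus\psi$ has a global minimum at $(x,y)$. In formula (2.1) for $\mathcal JF(x,y)$, the gradient vanishes, while the Hessian and the integrand are nonnegative. Thus, by (2.3),
$$
0\le\mathcal JF(x,y)=\mathcal Jc(x,y)-\mathcal A\varphi(x)-\mathcal B\psi(y).
$$
Taking the supremum over $(\varphi,\psi)$ gives the inequality in (3.1). ∎

### 3.2. Construction of a minimizer

Let $\mathcal T$ be the vector space of the functions

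$$
\varphi(x)=x\cdot Hx+f(x),\qquad H\text{ symmetric},\quad f\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{3.2}
$$

These functions are elementary and satisfy $|\varphi(x)|\le C|x|^2$. By (2.1),

$$
\mathcal A\varphi(0)=\operatorname{tr}(\alpha H)+\int\varphi\,d\mu,\tag{3.3}
$$

and similarly for $\mathcal B$. Define

$$
\Omega=\sup\big\{\mathcal A\varphi(0)+\mathcal B\psi(0):\ \varphi,\psi\in\mathcal T,\ \varphi\oplus\psi\le c\big\}.\tag{3.4}
$$

**Proposition 3.2.** There is an admissible pair $(K,\gamma)$ with $V(K,\gamma)=\Omega$.

*Proof.* Let $\mathcal E$ be the vector space of continuous functions $F:\mathbb R^{2d}\to\mathbb R$ such that $|F(z)|\le C|z|^2$ for some $C$. It contains $c$. Its subspace $\mathcal E_0=\{\varphi\oplus\psi:\varphi,\psi\in\mathcal T\}$ contains $|z|^2$. On $\mathcal E_0$ define
$$
\ell(\varphi\oplus\psi)=\mathcal A\varphi(0)+\mathcal B\psi(0).
$$
Restricting $\varphi\oplus\psi$ to $y=0$ and to $x=0$ recovers $\varphi$ and $\psi$, so $\ell$ is well defined and linear. It is also positive. Indeed, if $\varphi\oplus\psi\ge0$, then $\varphi\ge0$. This forces $H\ge0$ in (3.2), because $f$ vanishes near $0$. Hence $\mathcal A\varphi(0)\ge0$ by (3.3), and likewise $\mathcal B\psi(0)\ge0$.

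*Step 1: the extension.* For $F\in\mathcal E$ let
$$
p(F)=\inf\{\ell(G):G\in\mathcal E_0,\ G\ge F\}.
$$
If $|F|\le C|z|^2$, positivity of $\ell$ gives $|p(F)|\le C\ell(|z|^2)$. So $p$ is real-valued. By its definition it is sublinear, and $p(-c)=-\Omega$. The Hahn–Banach theorem with $F_0=-c$ gives a linear functional $L\le p$ on $\mathcal E$ with
$$
L(c)=\Omega .
$$
For $G\in\mathcal E_0$ we have $L(\pm G)\le p(\pm G)\le\ell(\pm G)$, so $L$ extends $\ell$. If $F\le0$, then $L(F)\le p(F)\le\ell(0)=0$, so $L$ is positive.

*Step 2: the jump measure.* Let $U=\mathbb R^{2d}\setminus\{0\}$. Since $C_c(U)\subset\mathcal E$, the Riesz theorem gives a measure $\gamma$ on $U$ that represents $L$ on $C_c(U)$. Put $\gamma(\{0\})=0$. Choose $\chi_n\in C_c(U)$ with $0\le\chi_n\nearrow1$ on $U$. For $0\le F\in\mathcal E$,
$$
\int F\,d\gamma=\lim_{n\to\infty} L(\chi_nF)\le L(F).
$$
Therefore $\mathcal E\subset L^1(\gamma)$, and the remainder
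$$
S(F)=L(F)-\int F\,d\gamma
$$
is a positive linear functional on $\mathcal E$ that vanishes on $C_c(U)$.

*Step 3: the marginals.* Let $f\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Fix $\chi\in C_c(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. The function $f(x)\chi(y/n)$ belongs to $C_c(U)$, and
$$
|f(x)-f(x)\chi(y/n)|\le n^{-2}\|f\|_\infty|z|^2 .
$$
Hence $|S(f\oplus0)|\le n^{-2}\|f\|_\infty S(|z|^2)$ for every $n$, so $S(f\oplus0)=0$. By (3.3), this says that
$$
\int f(x)\,d\gamma=\ell(f\oplus0)=\int f\,d\mu .
$$
Thus the first marginal of $\gamma$ agrees with $\mu$ on $\mathbb R^d\setminus\{0\}$. The same argument applies to the second marginal, so $\gamma\in\Gamma^\Lambda(\mu,\nu)$.

*Step 4: the diffusion matrix.* Define $\sigma_{ij}=S(z_iz_j)$ for $1\le i,j\le2d$. This symmetric matrix is nonnegative definite, because $\xi\cdot\sigma\xi=S\big((\xi\cdot z)^2\big)\ge0$. By (3.3) and (2.3),
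$$
S(x_ix_j)=\Big(\alpha_{ij}+\int x_ix_j\,d\mu\Big)-\int x_ix_j\,d\gamma=\alpha_{ij},
$$
and likewise $S(y_iy_j)=\beta_{ij}$. So $\sigma=\sigma_K$ with $K_{ij}=S(x_iy_j)$, and $(K,\gamma)$ is admissible. Finally,
$$
\Omega=L(c)=S(c)+\int c\,d\gamma=\tfrac12\operatorname{tr}(\alpha+\beta-2K)+\int c\,d\gamma=V(K,\gamma).\qquad∎
$$

**Corollary 3.3.** We have $\Omega=\Theta$, and both infima in (2.5) are attained.

*Proof.* For each pair in (3.4), the function $c-\varphi\oplus\psi$ is nonnegative and vanishes at the origin. Hence $\Omega\le\omega'(0,0)$. With $(K,\gamma)$ from Proposition 3.2,
$$
\Theta\le V(K,\gamma)=\Omega\le\omega'(0,0)\le\Theta ,
$$
where the last inequality is Lemma 3.1 applied to all admissible pairs. So $(K,\gamma)$ attains the infimum in (2.6), which means that $K$ and $\gamma$ attain the infima in (2.5). ∎

## 4. Strong Duality and Optimality Among Markovian Couplings

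Throughout this section, $K_*$ and $\gamma_*$ are arbitrary minimizers in (2.5), and $\mathcal J_0=\mathcal J_{K_*,\gamma_*}$. By Lemma 3.1, $\mathcal J_0\in\Gamma(\mathcal A,\mathcal B)$, $c\in\bar D(\mathcal J_0)$, and

$$
\omega'(x,y)\le\mathcal J_0c(x,y)=\Theta+m\cdot(x-y).\tag{4.1}
$$

### 4.1. Strong duality: proofs of Theorems 2.4 and 2.5

*Proof of Theorem 2.4.* We show that all five derivatives equal $\mathcal J_0c$. Fix $z_0=(x_0,y_0)$ and put $a=x_0-y_0$.

Given a pair $(\varphi,\psi)$ as in (3.4), consider the elementary functions
$$
\tilde\varphi(x)=\varphi(x-x_0)+a\cdot x,\qquad\tilde\psi(y)=\psi(y-y_0)-a\cdot y .
$$
Expanding the square gives
$$(c-\tilde\varphi\oplus\tilde\psi)(z)=(c-\varphi\oplus\psi)(z-z_0)-\tfrac12|a|^2,$$
which is minimal at $z_0$. Moreover,
$$\mathcal A\tilde\varphi(x_0)+\mathcal B\tilde\psi(y_0)=\mathcal A\varphi(0)+\mathcal B\psi(0)+m\cdot a .$$
Take the supremum over $(\varphi,\psi)$. Since $\Omega=\Theta$, we obtain

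$$
\mathcal J_0c(z_0)\le\min\{\omega'(z_0),\omega^*(z_0)\}.\tag{4.2}
$$

Together with (4.1), this shows that $\omega'=\mathcal J_0c$.

Next, let $(\varphi,\psi)$ be any pair in the definition of $\omega^*(z_0)$. Then
$$\varphi\oplus\psi-\varphi(x_0)-\psi(y_0)\le c-c(z_0).$$
Integrate against a coupling of $\delta_{x_0}e^{t\mathcal A}$ and $\delta_{y_0}e^{t\mathcal B}$, and take the infimum over couplings:
$$
(e^{t\mathcal A}\varphi-\varphi)(x_0)+(e^{t\mathcal B}\psi-\psi)(y_0)\le\rho_t(z_0)-c(z_0).
$$
Dividing by $t$ and letting $t\searrow0$ shows that $\omega^*\le\omega^-$.

Finally, $\rho_t\le e^{t\mathcal J}c$ for every $\mathcal J\in\Gamma(\mathcal A,\mathcal B)$. This gives $\omega^-\le\theta$ and $\omega^+\le\mathcal J_0c$. Also $\theta\le\mathcal J_0c$ by the definition of $\theta$. With (4.2), we have
$$
\mathcal J_0c\le\omega^*\le\omega^-\le\theta\le\mathcal J_0c,\qquad \omega^-\le\omega^+\le\mathcal J_0c .
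$$
Equality therefore holds throughout. ∎

We have proved in particular that

$$
\theta(x,y)=\mathcal J_0c(x,y)=m\cdot(x-y)+\mathcal W_{\mathcal S}(\alpha,\beta)^2+\mathcal C_2^\Lambda(\mu,\nu).\tag{4.3}
$$

*Proof of Theorem 2.5.* Apply (4.3) to the pairs $(\mathcal A^\nabla,\mathcal B^\nabla)$, $(\mathcal A^\Delta,\mathcal B^\Delta)$ and $(\mathcal A^J,\mathcal B^J)$. Since $\mathcal W_{\mathcal S}(0,0)=\mathcal C_2^\Lambda(0,0)=0$, their transport derivatives are, in order, the three terms on the right of (4.3). ∎

### 4.2. Optimal couplings and minimal growth: proof of Theorem 2.3

*Proof of Theorem 2.3(i), (ii).* Part (i) is (4.3). Minimizers exist by Corollary 3.3. For any choice of them, (4.3) says that $\mathcal J_0c=\theta$, so $\mathcal J_0$ is 2-optimal. ∎

For part (iii) we split the expected cost into the contributions of the mean and of the variance. Put
$$
q_t(x,y)=\tfrac12|x-y+tm|^2,\qquad w(t)=\rho_t(0,0)-\tfrac12t^2|m|^2,\qquad M=\operatorname{tr}(Q_{\mathcal A}+Q_{\mathcal B}).
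$$
By Theorem 2.4 and part (i), $w(h)/h\to\Theta$ as $h\searrow0$.

**Lemma 4.1.** Let $\{T_t\}$ be a Markovian coupling semigroup, and set $r_t=T_tc-q_t$. For all $s,t\ge0$,
$$
\max\{0,w(t)\}\le r_t\le Mt,\qquad r_{s+t}=r_s+T_sr_t .
$$

*Proof.* Let $(x+X,y+Y)$ have law $\delta_{(x,y)}T_t$. Then $(X,Y)$ is a coupling of $\delta_0e^{t\mathcal A}$ and $\delta_0e^{t\mathcal B}$, and $X-Y$ has mean $tm$. Hence

$$
r_t(x,y)=\tfrac12\mathbb E|X-Y-tm|^2=\mathbb E\,c(X,Y)-\tfrac12t^2|m|^2 .\tag{4.4}
$$

The last expression is at least $w(t)$. The middle one lies between $0$ and $\mathbb E|X-t\kappa|^2+\mathbb E|Y-t\zeta|^2=Mt$.

The function $q_t-c=tm\cdot(x-y)+\frac12t^2|m|^2$ is affine, so the marginals determine its image under $T_s$:
$$
T_s(q_t-c)=tm\cdot(x-y+sm)+\tfrac12t^2|m|^2=q_{s+t}-q_s .
$$
Thus $T_sq_t=q_{s+t}+r_s$, and $T_{s+t}c=T_s(q_t+r_t)=q_{s+t}+r_s+T_sr_t$. ∎

*Proof of Theorem 2.3(iii).* By part (i), $c+t\theta+\frac12t^2|m|^2=q_t+t\Theta$. So we must show that $r_t\ge t\Theta$ for every Markovian coupling semigroup, with equality for a 2-optimal one.

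Lemma 4.1 gives $r_{s+h}\ge r_s+w(h)$, and $r_0=0$. Therefore $r_t\ge n\,w(t/n)$ for every $n$. Letting $n\to\infty$ gives $r_t\ge t\Theta$.

Now let $T_t=e^{t\mathcal J_*}$ with $\mathcal J_*$ 2-optimal. As $h\searrow0$, we have pointwise
$$
\frac{r_h}h=\frac{T_hc-c}h-\frac{q_h-c}h\longrightarrow\theta-m\cdot(x-y)=\Theta ,
$$
and $0\le r_h/h\le M$. Fix $z$. By Lemma 4.1, the function $s\mapsto r_s(z)$ is $M$-Lipschitz, with difference quotients $T_s(r_h/h)(z)$. By bounded convergence, its right derivative equals $\Theta$ at every $s$. Hence $r_t(z)=t\Theta$. ∎

**Remark 4.2** (Immersion couplings). The same computation gives the optimality among immersion couplings proved in [12]. Let $X$ and $Y$ be adapted to a common filtration $\{\mathcal F_t\}$, with $X_0,Y_0\in L^2$. Suppose that each increment $X_{u+h}-X_u$ is independent of $\mathcal F_u$ and has law $\delta_0e^{h\mathcal A}$, and likewise for $Y$ and $\mathcal B$. Every immersion coupling has this property, since it preserves the exponential martingales of the two processes.

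The process $N_u=X_u-Y_u-um$ is then a square-integrable martingale. For $u\ge s$, conditionally on $\mathcal F_s$, the increments of $X$ and $Y$ over $[u,u+h]$ form a coupling of $\delta_0e^{h\mathcal A}$ and $\delta_0e^{h\mathcal B}$. As in (4.4),
$$\tfrac12\mathbb E\big[|N_{u+h}-N_u|^2\mid\mathcal F_s\big]\ge w(h).$$
Divide $[s,s+t]$ into $n$ equal intervals. By orthogonality of martingale increments,
$$
\begin{aligned}
\mathbb E[c(X_{s+t},Y_{s+t})\mid\mathcal F_s]&=q_t(X_s,Y_s)+\tfrac12\mathbb E\big[|N_{s+t}-N_s|^2\mid\mathcal F_s\big]\\
&\ge q_t(X_s,Y_s)+n\,w(t/n).
\end{aligned}
$$
As $n\to\infty$, the right side tends to $q_t(X_s,Y_s)+t\Theta=e^{t\mathcal J_0}c(X_s,Y_s)$.
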